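\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\LARGE \bf A Short Convergence Proof for a Fourier Control Design for Two-level Quantum Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Driftless two-level systems whose controls are scaled by an unknown parameter $\omega$ model field inhomogeneity in NMR. For a smooth real function $f$ supported in a compact interval of $(0,\infty)$, Liang and Cheng constructed controls, built from $N$ cycles of duration $4/\epsilon_1$, that realize $\exp(-if(\omega)\sigma_y)$ with error $\mathcal{O}(\epsilon_1^n+N^{-1})$ for every $n$, uniformly on that interval. We give a short proof of their theorem by folding each cycle at its midpoint. The proof uses only basic properties of the Fourier transform and the triangle inequality. For the same controls it yields the stronger bound $\mathcal{O}(\epsilon_1^n+N^{-2})$, with explicit constants. We also show that the exponent of $N$ in this bound cannot be improved unless $f\equiv0$.
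\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

This paper concerns the simultaneous control of the driftless two-level quantum systems
\begin{equation}
\label{system:intro}
    i\dot{X}(t)=\omega
    \begin{pmatrix}
        0 & u(t)-iv(t) \\
        u(t)+iv(t) & 0
    \end{pmatrix}X(t),
\end{equation}
where $X(t)\in\mathrm{SU}(2)$ and the parameter $\omega$ lies in an interval $[v_0,v_1]\subset(0,\infty)$. All members of the family receive the same real inputs $u$ and $v$, and each must be brought from the identity close to a target that depends on $\omega$.

Controllability of \eqref{system:intro} and of related ensembles was studied in \cite{LK06,LK09,BCR}, and adiabatic controls for population transfer were developed in \cite{RABS,LBS}. The Fourier approach to \eqref{system:intro} appears in the work of Pryor and Khaneja \cite{PK}, who realize each term of a cosine series by repeating a small rotation. Owrutsky and Khaneja \cite{OK} extended it to other modulation schemes. More recently, Liang and Cheng \cite{LC} used the Fourier transform to design bounded controls for the target $\exp(-if(\omega)\sigma_y)$, with $f$ smooth, real and supported in $[v_0,v_1]$. Their controls repeat $N$ times a cycle of duration $4/\epsilon_1$. Their main result \cite[Theorem~2.4]{LC} states that, for every $n$, the final error is $\mathcal{O}(\epsilon_1^n+N^{-1})$ uniformly on $[v_0,v_1]$.

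To our knowledge, the proof in \cite{LC} is the only one written for these controls. It rests on five lemmas. After passing to a rotating frame, it studies an auxiliary system at both $\omega$ and $-\omega$ and makes a second change of variables, by the exponential of the integrated Hamiltonian. It then bounds an infinite series of iterated commutators taken from \cite{LBS} and applies Gr\"onwall's inequality. Two general methods could also be adapted to the problem. One expands the propagator of a cycle and the target to first order and bounds both remainders, as in \cite{PK,OK}. The other compares the system with its time average through the integration-by-parts identity of \cite[Lemma~1 and Section~2.1]{BFGY}, after which the average must be compared with the target. Both are first-order estimates and lead to the rate $N^{-1}$.

The proof given here involves no expansion, commutator, integration by parts or Gr\"onwall argument. We follow the trajectory forward and backward in time from the midpoint of a cycle. In the rotating frame, the two paths start at the same point and have opposite Hamiltonians. We prolong them by a constant Hamiltonian that cancels the desired rotation, so that the distance between their endpoints is exactly the error made in that cycle. Three integrations of their sum and difference bound this distance, and the rate $N^{-2}$ comes at no extra cost.

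The ideas combined in this argument have precedents. The controls and the rotating frame are those of \cite{LC}, and adding the errors of unitary steps is standard (see \cite{PK}). It is classical in NMR that a time-symmetric cycle gains one order of accuracy \cite{WR,SAS}. Factoring a step into two mirror halves is also used to bound the error of symmetric splitting methods \cite[Section~2.3]{CM}. Our only lemma is a quantitative form of the small-tip-angle approximation \cite{PNM}. No result of these papers is used in the proofs below.

Section~\ref{sect:result} recalls the controls and contains the entire proof of the theorem. Section~\ref{sect:sharp}, which that proof does not need, shows that the rate in $N$ is optimal for these controls when $f\not\equiv0$.

\section{MAIN RESULT}
\label{sect:result}

We write system~\eqref{system:intro} as
\begin{equation}
\label{system:main}
    i\dot{X}(\omega,t)=\omega\bigl(u(t)\sigma_x+v(t)\sigma_y\bigr)X(\omega,t),\qquad X(\omega,0)=\mathbb{I},
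\end{equation}
where the Pauli matrices
\[
    \sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
    \sigma_y=\begin{pmatrix}0&-i\\i&0\end{pmatrix}
\]
anticommute and square to $\mathbb{I}$. The Hamiltonian is Hermitian, so $X(\omega,t)$ is unitary. Solutions of differential equations are understood to be continuous and piecewise $C^1$. We use the operator norm $\|\cdot\|$, which is unchanged under multiplication by a unitary matrix.

\subsection{Fourier transform}

Let $f:\mathbb{R}\to\mathbb{R}$ be smooth and supported in $[v_0,v_1]$, with $0<v_0<v_1$. Let $g\in C_c^\infty(\mathbb{R})$ be the even function such that $\omega g(2\omega)=f(\omega)$ for $\omega\geq0$, and set
\[
    h(s)=\frac{1}{2\pi}\int_{\mathbb{R}}g(\xi)e^{-is\xi}\dd\xi,\qquad
    M_n=\int_{\mathbb{R}}|s|^n|h(s)|\dd s\quad(n\geq0).
\]
In the notation of \cite{LC}, $h=\hat g/\sqrt{2\pi}$. It is a real, even Schwartz function, so each $M_n$ is finite. For $\omega>0$, define
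\begin{equation}
\label{eq:H}
    H(s)=\omega h(s)\,e^{-i\omega s\sigma_x}\sigma_y\,e^{i\omega s\sigma_x}
        =\omega h(s)\bigl(\cos(2\omega s)\mathbb{I}-i\sin(2\omega s)\sigma_x\bigr)\sigma_y.
\end{equation}
Then $\|H(s)\|=\omega|h(s)|$. The sine term is odd in $s$, so Fourier inversion gives $\int_{\mathbb{R}}H=\omega g(2\omega)\sigma_y=f(\omega)\sigma_y$. Hence, for all $T>0$,
\begin{equation}
\label{eq:fourier}
    |f(\omega)|\leq\int_{\mathbb{R}}\|H\|=\omega M_0,\qquad
    \Bigl\|\int_{-T}^{T}H-f(\omega)\sigma_y\Bigr\|\leq\omega\int_{|s|>T}|h|\leq\frac{\omega M_n}{T^n}.
\end{equation}

\subsection{Control design}

Fix $\epsilon_1>0$ and $N\in\mathbb{N}^*$, and put $T=1/\epsilon_1$. The controls of \cite{LC} are defined on $[0,(4N+2)T]$ as follows, where $m\in\{0,\dots,N-1\}$ and $|s|<T$:
\begin{itemize}
    \item $u=-1$ and $v=0$ on $(0,T)$;
    \item $u=1$ and $v=h(s)/(2N)$ at time $(4m+2)T+s$;
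    \item $u=-1$ and $v=h(s)/(2N)$ at time $(4m+4)T+s$;
    \item $u=1$ and $v=0$ on $((4N+1)T,(4N+2)T)$.
\end{itemize}
Their values at the switching times play no role. The two middle items form the $m$-th \emph{cycle}, whose midpoint is $t_m=(4m+3)T$.

\begin{theorem}[Main result]
\label{theorem:main}
Let $f:\mathbb{R}\to\mathbb{R}$ be smooth and supported in $[v_0,v_1]$, with $0<v_0<v_1$. Let $\epsilon_1>0$ and $N,n\in\mathbb{N}^*$. With the controls above, the solution of \eqref{system:main} satisfies, for every $\omega>0$,
\begin{equation}
\label{eq:main}
    \Bigl\|X\Bigl(\omega,\frac{4N+2}{\epsilon_1}\Bigr)-\exp\bigl(-if(\omega)\sigma_y\bigr)\Bigr\|
    \leq\omega M_n\epsilon_1^n+\frac{2(\omega M_0)^3}{N^2}.
\end{equation}
\end{theorem}

The constants $M_0$ and $M_n$ do not depend on $\omega$, $\epsilon_1$ or $N$. Since $N^{-2}\leq N^{-1}$, the error is in particular $\mathcal{O}(\epsilon_1^n+N^{-1})$ uniformly for $\omega\in[v_0,v_1]$, which is the full statement of \cite[Theorem~2.4]{LC}.

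\begin{remark}[Control time]
Fix $f$ and $n$, and let $0<\eta<1$. With $\epsilon_1=\eta^{1/n}$ and $N=\lceil\eta^{-1/2}\rceil$, the error on $[v_0,v_1]$ is $\mathcal{O}(\eta)$ and the control time is $\mathcal{O}(\eta^{-1/2-1/n})$. The estimate of \cite{LC} guarantees this accuracy in time $\mathcal{O}(\eta^{-1-1/n})$.
\end{remark}

The proof uses one observation about paths with opposite Hamiltonians.

\begin{lemma}
\label{lemma:fold}
Let $K$ be a piecewise continuous matrix function on $[a,b]$. Let $Z_+$ and $Z_-$ be unitary-valued solutions of $i\dot Z_\pm=\pm KZ_\pm$ with $Z_+(a)=Z_-(a)$. Then
\[
    \|Z_+(b)-Z_-(b)\|\leq2\Bigl\|\int_a^bK\Bigr\|+2\ell^3,\qquad\text{where }\ell=\int_a^b\|K\|.
\]
\end{lemma}

\begin{proof}
The difference $D=Z_+-Z_-$ and the sum $S=Z_++Z_-$ satisfy
\[
    i\dot D=KS,\qquad i\dot S=KD,\qquad D(a)=0,\qquad\|S\|\leq2.
\]
Integrating the first equation gives $\|D\|\leq2\ell$ on $[a,b]$. Integrating the second then gives $\|S-S(a)\|\leq2\ell^2$. The claim follows from
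\[
    iD(b)=\Bigl(\int_a^bK\Bigr)S(a)+\int_a^bK(s)\bigl(S(s)-S(a)\bigr)\dd s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Fix $\omega>0$, write $X(t)$ for $X(\omega,t)$, and set
\[
    R=\exp\Bigl(\frac{if(\omega)\sigma_y}{2N}\Bigr),\qquad
    Y_m=e^{-i\omega T\sigma_x}X\bigl((4m+1)T\bigr)\quad(0\leq m\leq N).
\]
The first and last pieces of the control multiply the state on the left by $e^{i\omega T\sigma_x}$ and $e^{-i\omega T\sigma_x}$, respectively. Thus $Y_0=\mathbb{I}$ and $Y_N=X((4N+2)T)$, and the left side of \eqref{eq:main} equals $\|R^{2N}Y_N-Y_0\|$.

For $0\leq m<N$, fold the $m$-th cycle at its midpoint by setting
\begin{equation}
\label{eq:fold}
    Z_\pm(s)=e^{-i\omega s\sigma_x}X\bigl(t_m\pm(T+s)\bigr),\qquad s\in[-T,T].
\end{equation}
These two paths agree at $s=-T$, and they end at $Z_+(T)=Y_{m+1}$ and $Z_-(T)=Y_m$. At time $t_m\pm(T+s)$ we have $u=\mp1$ and, since $h$ is even, $v=h(s)/(2N)$. By \eqref{system:main} and \eqref{eq:H},
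\begin{equation}
\label{eq:opposite}
    i\dot Z_\pm=\omega\sigma_xZ_\pm\pm\omega e^{-i\omega s\sigma_x}\Bigl(\mp\sigma_x+\frac{h(s)}{2N}\sigma_y\Bigr)e^{i\omega s\sigma_x}Z_\pm
    =\pm\frac{H(s)}{2N}Z_\pm.
\end{equation}

Now prolong both paths to $[-T,T+1]$ as solutions of $i\dot Z_\pm=\pm KZ_\pm$, where
\[
    K=\frac{H}{2N}\ \text{ on }[-T,T],\qquad K=-\frac{f(\omega)\sigma_y}{2N}\ \text{ on }(T,T+1].
\]
They remain unitary, and $Z_+(T+1)=RY_{m+1}$ while $Z_-(T+1)=R^{-1}Y_m$. By \eqref{eq:fourier}, we have $\|\int K\|\leq\omega M_n\epsilon_1^n/(2N)$ and $\int\|K\|\leq\omega M_0/N$. Lemma~\ref{lemma:fold} therefore gives
\[
    \|R^{2m+2}Y_{m+1}-R^{2m}Y_m\|=\|RY_{m+1}-R^{-1}Y_m\|
    \leq\frac{\omega M_n\epsilon_1^n}{N}+\frac{2(\omega M_0)^3}{N^3}.
\]
Summing over $m=0,\dots,N-1$ proves \eqref{eq:main}.
\end{proof}

\section{SHARPNESS OF THE RATE}
\label{sect:sharp}

This section shows that the preceding argument captures the true order in $N$. Denote the left side of \eqref{eq:main} by $E(\omega,\epsilon_1,N)$.

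\begin{proposition}
\label{prop:sharp}
Let $f\not\equiv0$ be as in Theorem~\ref{theorem:main}. There exist $\omega\in[v_0,v_1]$ and $c,\epsilon_0,N_0>0$ such that $E(\omega,\epsilon_1,N)\geq cN^{-2}$ whenever $0<\epsilon_1\leq\epsilon_0$ and $N\geq N_0$.
\end{proposition}

\begin{proof}
Put $\delta=1/(2N)$, and let $U_\pm$ be the propagators of the Hamiltonians $\pm\delta H(s)$ from $-T$ to $T$. By \eqref{eq:fold} and \eqref{eq:opposite}, $Y_{m+1}=U_+U_-^{-1}Y_m$. Reversing time shows that $U_-^{-1}$ is the propagator of $\delta H(-s)=\delta\sigma_yH(s)\sigma_y$, so $U_-^{-1}=\sigma_yU_+\sigma_y$. Hence $Y_N=(U_+\sigma_y)^{2N}$ commutes with the unitary matrix $U_+\sigma_y$, and
\begin{equation}
\label{eq:commutator}
    2E\geq\bigl\|[e^{-if(\omega)\sigma_y},U_+\sigma_y]\bigr\|=|\sin f(\omega)|\,\|\sigma_yU_+\sigma_y-U_+\|.
\end{equation}
Iterating the integral equation of the propagator and using unitarity, we obtain
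\[
    U_+=\mathbb{I}-i\delta\int_{-T}^TH-\delta^2\iint_{-T<r<s<T}H(s)H(r)\dd r\dd s+Q,\qquad\|Q\|\leq(\delta\omega M_0)^3.
\]
The first two terms commute with $\sigma_y$, and $H(s)H(r)=\omega^2h(s)h(r)e^{-2i\omega(s-r)\sigma_x}$. Since $\sigma_y\sigma_x\sigma_y=-\sigma_x$, inequality \eqref{eq:commutator} yields
\begin{equation}
\label{eq:lower}
    E\geq\delta^2\omega^2|\sin f(\omega)|\bigl(|\gamma_T(\omega)|-\delta\omega M_0^3\bigr),
\end{equation}
where
\[
    \gamma_T(\omega)=\iint_{-T<r<s<T}h(s)h(r)\sin\bigl(2\omega(s-r)\bigr)\dd r\dd s.
\]

As $T\to\infty$, $\gamma_T$ converges pointwise to the continuous function
\[
    \gamma(\omega)=\int_0^\infty(h*h)(t)\sin(2\omega t)\dd t.
\]
By the convolution theorem and the evenness of $g$, the integrand here equals $\frac{1}{2\pi}\int_{\mathbb{R}}g(\xi)^2\sin((2\omega-\xi)t)\dd\xi$. Let $\omega_*=\max\operatorname{supp}f$. Since $g\in C_c^\infty(\mathbb{R})$ vanishes on $[2\omega_*,\infty)$, the function $g(\xi)^2/(2\omega_*-\xi)$ is integrable and nonnegative, and it is positive wherever $g\neq0$. By the Riemann--Lebesgue lemma,
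\[
    \gamma(\omega_*)=\lim_{\Lambda\to\infty}\frac{1}{2\pi}\int_{\mathbb{R}}g(\xi)^2\,\frac{1-\cos((2\omega_*-\xi)\Lambda)}{2\omega_*-\xi}\dd\xi
    =\frac{1}{2\pi}\int_{\mathbb{R}}\frac{g(\xi)^2}{2\omega_*-\xi}\dd\xi>0.
\]
Now $f(\omega_*)=0$, and $\omega_*$ is a limit of points where $f\neq0$. We can therefore fix $\omega\in[v_0,v_1]$ with $\gamma(\omega)>0$ and $0<|f(\omega)|<\pi$. For all large $T$ we have $\gamma_T(\omega)\geq\gamma(\omega)/2$, and for all large $N$ we have $\delta\omega M_0^3\leq\gamma(\omega)/4$. Then \eqref{eq:lower} gives the claim with $c=\omega^2\gamma(\omega)|\sin f(\omega)|/16$.
\end{proof}

\section{CONCLUSION}

The convergence theorem of Liang and Cheng was derived from a single estimate on two paths with opposite Hamiltonians, obtained by folding a control cycle at its midpoint. Under the original hypotheses and for the original controls, the argument improves the error from $\mathcal{O}(\epsilon_1^n+N^{-1})$ to $\mathcal{O}(\epsilon_1^n+N^{-2})$ and makes the constants explicit. By Proposition~\ref{prop:sharp}, a higher order in $N$ for a nonzero profile would require different controls.

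\end{document}
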